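\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bI}{\mathbb I}
\newcommand{\bH}{\mathbb H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\epsi}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\wstar}{\stackrel{\ast}{\rightharpoonup}}
\newcommand{\Hto}{\stackrel{H}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Hom}{\mathrm{hom}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Vanishing filter and phase field in elasticity]{Vanishing
regularization in the combined filtered/phase-field approach to
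topology optimization in elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Topology optimization, elasticity, filter, phase field,
$\Gamma$-convergence, homogenization}

\begin{abstract}
We compute the $\Gamma$-limit of the combined filtered/phase-field
model of topology optimization when all of its parameters vary at
once, including the radius $r$ of the filter and the weight $w$ of the
phase-field term of thickness $\gamma$. As $r$ and $w$ vanish, the
limit is a homogenized problem, given by a cell formula for every pair
of limiting ratios $w/\gamma$, $w/r$ in $[0,\infty]$. We find the
sharp condition on these ratios under which the filter has no effect
on the limit, whatever the data. For thin interfaces, we show that
grey regions disappear above a finite threshold for $w/r$ and persist
below it.
\end{abstract}

\maketitle

\section{Introduction}

A basic problem of structural design is to place a given amount of
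elastic material in a region so that the resulting body is as stiff as
possible. We take the region to be a bounded, connected, open Lipschitz
set $\Omega\subset\R^d$, $d\ge2$, and describe the material by a
density in
$$\Phi=\Big\{\phi\in L^\infty(\Omega;[0,1]):\ \int_\Omega\phi\dd x=v_0\Big\},
\qquad 0<v_0<|\Omega|.$$
The value $1$ marks the solid and the value $0$ a weak material
replacing the void.

Elasticity tensors range in the set $\cM$ of self-adjoint operators $A$
on symmetric matrices with $c_0\bI\le A\le\bI/c_0$, where $c_0\in(0,1)$.
The {\it interpolation} $\bC:\R\to\cM$ is continuous, the standard
example being
\begin{equation}\label{eq:simp}
\bC(s)=\bC_0+s^q(\bC_1-\bC_0)\quad\text{for }s\in[0,1],\qquad
\bC_0\le\bC_1,\quad q\ge1.
\end{equation}
The body is clamped on a nonempty, relatively open set
$\Gamma_{\rm D}\subset\partial\Omega$, and $U$ is the space of fields
in $H^1(\Omega;\R^d)$ vanishing there. Given $f\in L^2(\Omega;\R^d)$
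and a traction $g\in L^2(\Gamma_{\rm N};\R^d)$ on
$\Gamma_{\rm N}=\partial\Omega\setminus\Gamma_{\rm D}$, the compliance
is
$$C(\phi,u)=\int_\Omega\phi f\cdot u\dd x+\int_{\Gamma_{\rm N}}g\cdot u\dd\Gamma.$$
For $A\in L^\infty(\Omega;\cM)$, the equilibrium displacement
$u=S(\phi,A)\in U$ is the solution of
$$\int_\Omega A\epsi(u):\epsi(v)\dd x=C(\phi,v)\quad\forall v\in U,$$
where $\epsi(u)$ is the symmetrized gradient.

With $A=\bC(\phi)$, the compliance need not attain its minimum over
$\Phi$. One may relax the problem by admitting composites
\cite{Allaire}, or one may regularize it. The {\it filtered} (F) method
\cite{Bourdin,Bruns} evaluates $\bC$ at a local average $K\phi$. The
{\it phase-field} (PF) method \cite{BC,Burger} adds a diffuse version
of the perimeter penalty of \cite{AB}. Auricchio, Marino, Mazari, and
Stefanelli \cite{AMMS} merged the two in the {\it combined F/PF method}
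\begin{equation}\label{eq:0}
\boxed{\ \min_{\phi\in\Phi}\Big\{C(\phi,u)+wP_\gamma(\phi):\
u=S\big(\phi,\bC(\alpha\phi+\beta K\phi)\big)\Big\}\ }
\end{equation}
with $\alpha,\beta,\gamma,w\ge0$. Here $W(s)=s^2(1-s)^2$ and
\begin{align*}
P_\gamma(\phi)&=\int_\Omega\Big(\frac\gamma2|\nabla\phi|^2+\frac1\gamma W(\phi)\Big)\dd x
&&\text{for }\gamma>0,\ \phi\in H^1(\Omega),\\
P_0(\phi)&=c_W|{\rm D}\phi|(\Omega)
&&\text{for }\phi\in BV(\Omega;\{0,1\}),
\end{align*}
both being $\infty$ elsewhere. We agree that $0\cdot\infty=0$. The
constant for which $P_\gamma$ converges to $P_0$ is
$c_W=\int_0^1\sqrt{2W}\dd s=\sqrt2/6$ (twice this value is printed in
\cite{AMMS}). In \cite{AMMS} the weight is $w=\alpha\eta$ with
$\eta>0$ fixed.

Theorem 3.1 of \cite{AMMS} gives the $\Gamma$-limit of \eqref{eq:0} as
$(\alpha,\beta,\gamma)$ converges, with $K$ and $\eta$ fixed and with
$\alpha$ or $\beta$ staying positive. One of the two regularizations
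then remains active, and the elasticity tensors converge strongly. The
same holds for the sharp-interface limit in \cite{BGHR} and for the
finite element analysis in \cite{Papadopoulos}. These results do not
cover a shrinking filter radius $r$ together with a vanishing weight.
They also leave aside the numerical observations motivating
\cite{AMMS}, namely that the combined method reacts little to the
choice of $r$ and $\gamma$, and that it produces less grey material
than the F method.

The aim of this note is to let all five parameters
$\alpha,\beta,\gamma,w,r$ vary, with no restriction on their relative
rates. We allow for either of the following behaviors of the filters
$K_n:L^\infty(\Omega)\to L^1(\Omega)$.
\begin{itemize}
\item[(K1)] There is an operator $K$ such that $K_n\phi_n\to K\phi$ in
$L^1(\Omega)$ whenever $\phi_n\wstar\phi$ and $0\le\phi_n\le1$.
\item[(K2)] There are radii $0\le r_n\to0$ and $k\in L^1(\R^d)$, with
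$k\ge0$ and $\int k\dd z=1$, such that
$$\sup_{0\le\phi\le1}\|K_n\phi-k_{r_n}*\phi\|_{L^1(\Omega)}\to0.$$
\end{itemize}
Here $k_r=r^{-d}k(\cdot/r)$, $k_0$ is the Dirac mass $\delta_0$, and
functions on $\Omega$ are extended by zero. Condition (K1) is the form
in which the compactness of $K$ is used in \cite{AMMS}. It holds for a
fixed integral kernel in $L^1(\Omega^2)$, and for convolutions with
$r_n\to r>0$. Condition (K2) covers the usual treatments of the
boundary, such as padding, reflection, and renormalization.

Our main result identifies the $\Gamma$-limit in all of these cases
(Theorem \ref{thm:gamma}), and contains that of \cite{AMMS} under (K1).
If $w_n\to0$, microstructure may form. The limit is then a homogenized
problem with an additional bulk energy, which depends on
\begin{equation}\label{eq:ratios}
\lambda=\lim_{n\to\infty}\frac{w_n}{\gamma_n}\in[0,\infty],\qquad
\mu=\lim_{n\to\infty}\frac{w_n}{r_n}\in[0,\infty].
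\end{equation}
We set $0/0=0$ and $w/0=\infty$ for $w>0$. These limits always exist
along a subsequence.

We then give asymptotic counterparts to the two numerical observations,
for $\alpha+\beta=1$. The limit agrees with that of the pure PF method
for all data {\it if and only if}
$$\mu\ge\varsigma\lambda,$$
where $\varsigma$ is the largest directional standard deviation of the
probability measure $\alpha\delta_0+\beta k$ (Theorem
\ref{thm:robust}). When $\gamma$ and $w$ are comparable, this reads
$\gamma\ge\varsigma r$. In particular, the radius need not be small
compared with the interface thickness. If $\gamma\ll w$ and $f=0$,
there is a finite threshold for $w/r$ above which minimizers approach
optimal two-phase composites, and below which they keep a positive
amount of grey material (Theorem \ref{thm:grey}).

The proofs use the $H$-convergence of Murat and Tartar \cite{MT} and
Modica's analysis of $P_\gamma$ \cite{Modica}. Reducing to periodic
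patterns on small cubes is the idea behind the local characterization
of $G$-closure, due to Dal Maso and Kohn and to Tartar; see
\cite{Allaire,BB,Raitums}. Here it has to be carried out with a
nonlocal constitutive law and an interfacial energy acting on the scale
of the microstructure. A cell cost involving the microscopic perimeter
is used as a model by Conti, Rumpf, and Simon \cite{CRS}, whereas ours
is derived as a limit. Evgrafov and Bellido \cite{EB} study a vanishing
nonlocality of a different kind, placed in the state equation. Our
sharpness example rests on Hill's exact solution for equal shear moduli
\cite{Hill}, and the comparison of grey materials with composites in
Section \ref{sec:grey} is in the spirit of \cite{BS}.

\section{Homogenization}

This section gathers the tools from homogenization. Let $D$ be bounded
and open, and let $A_n,A\in L^\infty(D;\cM)$. One writes $A_n\Hto A$
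if, for every $h\in H^{-1}(D;\R^d)$, the solutions
$v_n\in H^1_0(D;\R^d)$ of $-\dive A_n\epsi(v_n)=h$ satisfy
$v_n\weak v$ and $A_n\epsi(v_n)\weak A\epsi(v)$, where $v$ is the
solution for $A$. The following facts are classical, see
\cite{FM,MT} and \cite[Chapter 1]{Allaire}.
\begin{itemize}
\item[(H1)] $H$-convergence makes $L^\infty(D;\cM)$ a compact
metrizable space. It passes to open subsets, and it holds in $D$ if it
holds in finitely many open subsets covering almost all of $D$.
\item[(H2)] If $A_n\Hto A$, $v_n\weak v$ in $H^1(D;\R^d)$, and
$\dive A_n\epsi(v_n)$ converges strongly in $H^{-1}$, then
$A_n\epsi(v_n)\weak A\epsi(v)$ in $L^2$.
\item[(H3)] If $B$ is periodic with values in $\cM$, then
$B(\cdot/s)\Hto B^\Hom$ as $s\to0$, where
$$B^\Hom\xi:\xi=\min_{v\ \rm periodic}\av{B(\xi+\epsi(v)):(\xi+\epsi(v))}$$
and $\av{\cdot}$ is the mean over a period. The minimizing corrector
$v$ satisfies $B^\Hom\xi=\av{B(\xi+\epsi(v))}$, and
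$B^\Hom\ge\av{B^{-1}}^{-1}$.
\end{itemize}

All cubes are open and parallel to the axes. For a cube $Q$ and
$B\in L^\infty(Q;\cM)$, we denote by $B^Q$ the homogenized tensor of
the periodic extension of $B$. The next lemma is standard, and we
include its short proof.

\begin{lemma}[Stability]\label{lem:H}
There are $c,\vartheta>0$, depending on $c_0$ and $d$ only, for which
the following hold.
\begin{itemize}
\item[(i)] $|B^Q-\tilde B^Q|\le c\big(|Q|^{-1}\int_Q|B-\tilde B|\dd x\big)^\vartheta$.
In particular, $B^Q\to B(x)$ when $Q\ni x$ shrinks to a Lebesgue point
$x$ of $B$.
\item[(ii)] If $B_n\Hto B$ in $Q$, then $B_n^Q\to B^Q$.
\item[(iii)] If $A_n\Hto A$ in $\Omega$ and $A_n-\tilde A_n\to0$ in
$L^1(\Omega)$, then $\tilde A_n\Hto A$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) we follow Meyers \cite{Meyers}. Let $\Pi$ be the
$L^2$-orthogonal projection onto strains of periodic fields. It is a
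Calder\'on--Zygmund multiplier, and by interpolation its norm on $L^p$
tends to $1$ as $p\downarrow2$. If $v$ is the corrector for $B$, then
$e=\xi+\epsi(v)$ solves $e=\xi+\Pi(\bI-c_0B)e$, and
$0\le\bI-c_0B\le(1-c_0^2)\bI$. A Neumann series gives
$\av{|e|^p}\le c|\xi|^p$ for some $p>2$. Hence
$$(\tilde B^Q-B^Q)\xi:\xi\le\av{|B-\tilde B||e|^2}
\le c\av{|B-\tilde B|}^{1-2/p}|\xi|^2,$$
and the roles of $B$ and $\tilde B$ can be exchanged.

In (ii), the zero-mean correctors $v_n$ are bounded in $H^1$ by Korn's
inequality. If $v$ is a weak limit point, (H2) gives
$B_n(\xi+\epsi(v_n))\weak B(\xi+\epsi(v))$ along the corresponding
subsequence. Thus $v$ is the corrector for $B$, and the mean stresses
converge.

In (iii), any $H$-limit point $\tilde A$ of $\tilde A_n$ satisfies
$\tilde A^Q=A^Q$ for all cubes $Q\subset\Omega$, by (i) and (ii).
Shrinking the cubes, we get $\tilde A=A$ a.e.
\end{proof}

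We endow $\cX=L^\infty(\Omega;[0,1])\times L^\infty(\Omega;\cM)$ with
the product of the weak$*$ and the $H$-topology, so that it is compact
and metrizable. The displacements $S(\phi,A)$ are uniformly bounded in
$U$. Since $L^2$ embeds compactly in $H^{-1}$, (H2) shows that
\begin{equation}\label{eq:cont}
(\phi_n,A_n)\to(\phi,A)\ \text{in }\cX\quad\Rightarrow\quad
\left\{\begin{array}{l}
u_n:=S(\phi_n,A_n)\weak u:=S(\phi,A),\\[1mm]
C(\phi_n,u_n)\to C(\phi,u).
\end{array}\right.
\end{equation}

\section{$\Gamma$-convergence and parameter asymptotics}

We now pass to the limit in \eqref{eq:0}. Given parameters
$(\alpha_n,\beta_n,\gamma_n,w_n)$, write
$A_n(\phi)=\bC(\alpha_n\phi+\beta_nK_n\phi)$ and
\begin{align*}
F_n(\phi,A)&=w_nP_{\gamma_n}(\phi)
&&\text{if }\phi\in\Phi,\ A=A_n(\phi),\\
G_n(\phi,u)&=C(\phi,u)+w_nP_{\gamma_n}(\phi)
&&\text{if }\phi\in\Phi,\ u=S(\phi,A_n(\phi)).
\end{align*}
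These functionals, as well as $F$ and $G$ below, equal $\infty$ at all
other points.

Let $(\alpha,\beta,\gamma,w)$ be the limit of the parameters. If $w>0$,
we set
\begin{equation}\label{eq:Fpos}
F(\phi,A)=wP_\gamma(\phi)\quad\text{if }\phi\in\Phi,\
A=\bC(\alpha\phi+\beta K\phi),
\end{equation}
where $K$ is the identity under (K2).

If $w=0$, we need a cell formula. A {\it pattern} is a measurable
function $\varphi:\R^d\to[0,1]$ which is $T\mathbb Z^d$-periodic for
some $T>0$. By $\av{P_\gamma(\varphi)}$ we mean its phase-field energy
on the torus $\R^d/T\mathbb Z^d$, divided by $T^d$. In each of four
regimes we define a function $b$ on $\Omega$, a measure $\nu$ on
$\R^d$, and a cost $p$ on patterns:
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{cl|c|c|c}
&\text{regime}&b&\nu&p(\varphi)\\\hline
\text{(A)}&\text{(K1)}&\beta K\phi&\alpha\delta_0&\lambda\av{W(\varphi)}\\
\text{(B)}&\text{(K2)},\ \lambda=0\text{ or }\mu=\infty&0&(\alpha+\beta)\delta_0&\lambda\av{W(\varphi)}\\
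\text{(C)}&\text{(K2)},\ \lambda>0,\ \mu=0&0&\alpha\delta_0+\beta k&\lambda\av{W(\varphi)}\\
\text{(D)}&\text{(K2)},\ \lambda>0,\ 0<\mu<\infty&0&\alpha\delta_0+\beta k&\mu\av{P_{\mu/\lambda}(\varphi)}
\end{array}
$$
For $\lambda=\infty$, only $\{0,1\}$-valued patterns have finite cost.
For $t\in\R$, $\theta\in[0,1]$, and $A\in\cM$, let
\begin{equation}\label{eq:Psi}
\Psi(t,\theta,A)=\inf\Big\{\liminf_{j\to\infty}p(\varphi_j):\
\av{\varphi_j}\to\theta,\ \ \bC(t+\nu*\varphi_j)^\Hom\to A\Big\},
\end{equation}
where the periods of the patterns $\varphi_j$ are free and
$\inf\emptyset=\infty$. By Lemma \ref{lem:H}(i) and a diagonal
argument, $\Psi$ is lower semicontinuous. We set
\begin{equation}\label{eq:Fzero}
F(\phi,A)=\int_\Omega\Psi\big(b(x),\phi(x),A(x)\big)\dd x\quad\text{if }\phi\in\Phi.
\end{equation}
In both cases $w>0$ and $w=0$, we define for $\phi\in\Phi$
$$G(\phi,u)=C(\phi,u)+\inf\{F(\phi,A):\ S(\phi,A)=u\}.$$

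\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
Assume {\rm(K1)} or {\rm(K2)}, and let
$$(\alpha_n,\beta_n,\gamma_n,w_n)\to(\alpha,\beta,\gamma,w)\quad\text{in }[0,\infty)^4.$$
If $w=0$, suppose that the limit $\lambda$ in \eqref{eq:ratios} exists,
and under {\rm(K2)} also the limit $\mu$. Then $F_n$ $\Gamma$-converges
to $F$ in $\cX$, and $G_n$ $\Gamma$-converges to $G$ in the weak$*$
topology of $L^\infty(\Omega)\times U$.
\end{theorem}

The setting of \cite{AMMS} is $K_n=K$ and $w_n=\alpha_n\eta$. It leads
to \eqref{eq:Fpos} if $\alpha>0$, and to regime (A) with $\nu=0$ if
$\alpha=0$. In the latter case, for every $\lambda$, the density
$\Psi(t,\theta,A)$ is $0$ for $A=\bC(t)$ and $\infty$ otherwise. At the
other extreme, for $\lambda=\mu=\infty$, the function
$\Psi(0,\theta,\cdot)$ vanishes on the $G$-closure of $\bC(0)$ and
$\bC(\alpha+\beta)$ at volume fraction $\theta$ and is infinite
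elsewhere. This is the classical relaxed problem \cite{Allaire}.

We prepare the proof with three remarks on filters, in which all
functions take values in $[0,1]$. Let $\nu_s$ be the image of a finite
measure $\nu$ under $z\mapsto sz$. If $D$ is bounded and open and
$s_n\to0$, then
\begin{equation}\label{eq:local}
\psi_n-\tilde\psi_n\to0\ \text{in }L^1(D)\quad\Rightarrow\quad
\nu_{s_n}*(\psi_n-\tilde\psi_n)\to0\ \text{in }L^1(D),
\end{equation}
whatever the values outside $D$. Indeed,
$|\{x\in D:x-s_nz\notin D\}|\to0$ for each $z$. Next, the translation
estimate in $BV(\R^d)$ gives
\begin{equation}\label{eq:BV}
\|k_r*\psi-\psi\|_{L^1(\Omega)}\le\int_{\R^d}k(z)
\min\big\{|\Omega|,\ r|z|\big(|{\rm D}\psi|(\Omega)+\mathcal H^{d-1}(\partial\Omega)\big)\big\}\dd z.
\end{equation}
Finally, for a given $\phi$, let $\hat A_n(\psi)=\bC(\beta K\phi+\alpha\psi)$
under (K1) and $\hat A_n(\psi)=\bC(\alpha\psi+\beta k_{r_n}*\psi)$
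under (K2). As $\bC$ is bounded and continuous,
\begin{equation}\label{eq:hat}
\phi_n\wstar\phi,\ \ \phi_n-\psi_n\to0\ \text{in }L^1
\quad\Rightarrow\quad A_n(\phi_n)-\hat A_n(\psi_n)\to0\ \text{in }L^1.
\end{equation}
We write $P_\gamma(\cdot\,;D)$ for the energy in $D$, and
$\lambda_n=w_n/\gamma_n$, $\mu_n=w_n/r_n$.

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
It suffices to treat $F_n$. Indeed, the liminf inequality for $G_n$
then follows from \eqref{eq:cont} and the compactness of $\cX$. The
infimum defining $G$ is attained when finite, since $F$ is lower
semicontinuous, and a recovery sequence for a minimizing $A$ yields one
for $G$.

{\it Case $w>0$.} This is the argument of \cite{AMMS}. Sequences of
bounded energy are precompact in $L^1(\Omega)$, and $P_{\gamma_n}$
$\Gamma$-converges to $P_\gamma$ on $\Phi$ in the $L^1$ topology. Both
statements are elementary for $\gamma>0$, and form the Modica--Mortola
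theorem with a volume constraint for $\gamma=0$
\cite{Modica,Sternberg}. If $\phi_n\to\phi$ in $L^1$, then
$A_n(\phi_n)\to\bC(\alpha\phi+\beta K\phi)$ in $L^1$ under either
assumption on the filter. Lemma \ref{lem:H}(iii) concludes this case.

From now on $w=0$. When $w_n=0$ the functionals do not depend on
$\gamma_n$, so we may take $\gamma_n>0$ for such $n$. In regimes (C)
and (D) we have $r_n>0$ for large $n$, and we set $s_n=r_n$. In regimes
(A) and (B) we set $s_n=(r_n+w_n+1/n)^{1/4}$, omitting $r_n$ in (A).

\medskip
{\it Liminf inequality.} Let $(\phi_n,A_n(\phi_n))\to(\phi,A)$ in $\cX$
with $\phi_n\in\Phi$, and assume that
$w_nP_{\gamma_n}(\phi_n)\to M<\infty$. Clearly $\phi\in\Phi$. The cost
$p$ rescaled to the length $s_n$ is
$$\cP_n(\psi;D)=\begin{cases}
\lambda\int_DW(\psi)\dd x&\text{in (A), (B), (C)},\\[1mm]
\mu s_nP_{\mu s_n/\lambda}(\psi;D)&\text{in (D)}.
\end{cases}$$

{\it Step 1: reduction to the limiting regime.} We look for
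$\psi_n:\Omega\to[0,1]$ such that
\begin{equation}\label{eq:model}
\psi_n\wstar\phi,\qquad\bC(b+\nu_{s_n}*\psi_n)\Hto A,\qquad
\limsup_{n\to\infty}\cP_n(\psi_n;\Omega)\le M.
\end{equation}
For the second property it is enough to show that these tensors differ
from $A_n(\phi_n)$ by $o(1)$ in $L^1$, by Lemma \ref{lem:H}(iii).

{\it Case $\lambda=0$.} Here $\cP_n=0$. In (A), or if $\alpha=\beta=0$,
take $\psi_n=\phi_n$. Otherwise take
$\psi_n=(\alpha\phi_n+\beta k_{r_n}*\phi_n)/(\alpha+\beta)$, which has
the same weak$*$ limit as $\phi_n$. Then \eqref{eq:hat}, applied to
$\phi_n$, gives \eqref{eq:model}.

{\it Case $0<\lambda<\infty$.} Take $\psi_n=\phi_n$. The coefficient of
$W$ in $w_nP_{\gamma_n}$ is $\lambda_n$, and that of
$|\nabla\phi_n|^2/2$ is $w_n\gamma_n$, which equals
$\mu_n^2r_n^2/\lambda_n$ when $r_n>0$. This gives the energy bound. In
(A), (C), and (D), the tensors in \eqref{eq:model} are
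$\hat A_n(\psi_n)$, so \eqref{eq:hat} applies. In (B) we have
$\mu=\infty$, whence
$$r_n^2\|\nabla\phi_n\|_{L^2}^2\le2(M+1)\lambda_n\mu_n^{-2}\to0.$$
By \eqref{eq:BV}, $k_{r_n}*\psi_n-\psi_n\to0$ in $L^1$, and
\eqref{eq:hat} applies again.

{\it Case $\lambda=\infty$.} If $\gamma_n=0$, take $\psi_n=\phi_n$.
Otherwise let $a_n=\lambda_n^{-1/4}$. By the coarea formula,
$$P_{\gamma_n}(\phi_n)\ge\int_{a_n}^{1-a_n}\sqrt{2W(t)}\,{\rm Per}(\{\phi_n>t\};\Omega)\dd t.$$
Choose a level $t_n\in(a_n,1-a_n)$ at which the perimeter does not
exceed its weighted average, and let $\psi_n$ be the characteristic
function of $\{\phi_n>t_n\}$. Then
$|\psi_n-\phi_n|\le\phi_n(1-\phi_n)/a_n$, so that
$\|\psi_n-\phi_n\|_{L^2}^2\le(M+1)\lambda_n^{-1/2}$. Altogether,
\begin{equation}\label{eq:thresh}
\psi_n-\phi_n\to0\ \text{in }L^1,\qquad
w_nP_0(\psi_n)\le w_nP_{\gamma_n}(\phi_n)+o(1).
\end{equation}
This gives the energy bound in (D), while $\cP_n(\psi_n;\Omega)=0$ in
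the other regimes. In (B) it also gives
$r_n|{\rm D}\psi_n|(\Omega)\to0$. We conclude by \eqref{eq:BV} and
\eqref{eq:hat}, as before.

{\it Step 2: periodization.} Fix $\ell=2^{-j}$ and consider the cubes
$Q\subset\Omega$ of the grid $\ell\mathbb Z^d$. For each of them let
$\tilde\psi_n$ be the periodic extension of $\psi_n|_Q$. In regime (D)
with $\lambda<\infty$, we extend instead the function
$\min\{\psi_n,\dist(\cdot,\partial Q)/s_n\}$. In all cases
$\tilde\psi_n-\psi_n\to0$ in $L^1(Q)$, and the pattern
$\varphi_n=\tilde\psi_n(s_n\,\cdot)$ satisfies
$$|Q|\,p(\varphi_n)\le\cP_n(\psi_n;Q)+c\,s_n\ell^{d-1}.$$
The last term accounts either for a layer of width $s_n$ with bounded
energy density, or for new interfaces on $\partial Q$ with weight
$\mu s_nc_W$.

Let $b_Q$ and $\phi_Q$ be the means over $Q$, so that
$\av{\varphi_n}\to\phi_Q$. Along a subsequence common to all these
cubes,
$$\bC(b_Q+\nu*\varphi_n)^\Hom=\bC(b_Q+\nu_{s_n}*\tilde\psi_n)^Q$$
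converges to some $A_Q\in\cM$. By \eqref{eq:Psi} and \eqref{eq:model},
\begin{equation}\label{eq:sum}
\sum_Q|Q|\,\Psi(b_Q,\phi_Q,A_Q)\le M.
\end{equation}
Moreover, \eqref{eq:local}, \eqref{eq:model}, and Lemma
\ref{lem:H}(i)--(ii) yield
$$|A_Q-A^Q|\le c\Big(\frac1{|Q|}\int_Q\sup_{0\le t\le\alpha+\beta}
|\bC(b(y)+t)-\bC(b_Q+t)|\dd y\Big)^\vartheta.$$
Let $x$ be a Lebesgue point of $(b,\phi,A)$ lying on no dyadic grid
hyperplane, and let $Q\ni x$. As $j\to\infty$, the right-hand side
vanishes and $A^Q\to A(x)$. Hence
$(b_Q,\phi_Q,A_Q)\to(b(x),\phi(x),A(x))$. Fatou's lemma and the lower
semicontinuity of $\Psi$ turn \eqref{eq:sum} into $F(\phi,A)\le M$.

\medskip
{\it Recovery sequence.} Let $F(\phi,A)<\infty$. Set $\bar\mu=\mu$ in
regime (D) and $\bar\mu=0$ in the others. The choice of $s_n$ gives
\begin{equation}\label{eq:scales}
\frac{w_n}{s_n}\to\bar\mu,\qquad
\frac{w_n\gamma_n}{s_n^2}\to\begin{cases}\bar\mu^2/\lambda&\text{if }\lambda>0,\\0&\text{if }\lambda=0,\end{cases}
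\end{equation}
and $r_n/s_n\to0$ in regime (B).

{\it Step 1: a single pattern.} Call a pattern {\it regular} if it is
smooth, when $\lambda<\infty$, or the characteristic function of a set
with smooth boundary, when $\lambda=\infty$. Every pattern of finite
cost is an $L^1$-limit of regular patterns with the same period and
converging costs. One mollifies, and for $\lambda=\infty$ takes
suitable level sets as in \cite[Theorem 3.42]{AFP}. By Lemma
\ref{lem:H}(i), regular patterns therefore suffice in \eqref{eq:Psi}.

Let $\varphi$ be regular. If $\lambda<\infty$, or $\gamma_n=0$, or
$\varphi$ is constant, put $\varphi_n=\varphi$. Otherwise
$\hat\gamma_n:=\gamma_n/s_n=(w_n/s_n)/\lambda_n\to0$, and we put
$$\varphi_n=\big(1+\exp(-\sqrt2\,{\rm sd}/\hat\gamma_n)\big)^{-1},$$
where ${\rm sd}$ is the signed distance from the interface, positive in
$\{\varphi=1\}$. This is the optimal profile, and the coarea formula
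gives $\av{P_{\hat\gamma_n}(\varphi_n)}\to\av{P_0(\varphi)}$. In all
cases $\av{|\varphi_n-\varphi|}\to0$. Covering a cube $Q$ by periods
and using \eqref{eq:scales}, we obtain
\begin{equation}\label{eq:single}
\limsup_{n\to\infty}w_nP_{\gamma_n}\big(\varphi_n(\cdot/s_n);Q\big)\le|Q|\,p(\varphi).
\end{equation}

{\it Step 2: cut-off functions.} For a fixed cube or a half-space $D$,
let
$$\zeta_n^D=\min\{1,\dist(\cdot,\R^d\setminus D)/\ell_n\},\qquad
\ell_n=\min\{\gamma_n,s_n\},$$
and let $\zeta_n^D$ be the characteristic function of $D$ if
$\gamma_n=0$. Its energy is at most $cw_n$ in the latter case, and at
most $cw_n(\gamma_n/\ell_n+\ell_n/\gamma_n)$ otherwise. By
\eqref{eq:scales},
\begin{equation}\label{eq:ramp}
w_nP_{\gamma_n}(\zeta_n^D)\le c\,(w_n+w_n\gamma_n/s_n)\to0,
\end{equation}
uniformly among half-spaces. Recall also that the $P_\gamma$-energy of
the minimum or the maximum of two functions is bounded by the sum of
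their energies.

{\it Step 3: gluing.} Fix $j\in\mathbb N$. By Vitali's covering theorem
there are finitely many cubes $Q_i$, with disjoint closures in
$\Omega$, which cover $\Omega$ up to measure $1/j$ and have the
following property: their centers $x_i$ are Lebesgue points of the
integrable map $(b,\phi,A,\Psi(b,\phi,A))$, and the mean deviation of
this map on $Q_i$ from its value at $x_i$ is less than $1/j$. Let
$b_i=b(x_i)$. Choose regular patterns $\varphi^i$ such that, with
$A^i=\bC(b_i+\nu*\varphi^i)^\Hom$,
\begin{gather*}
|\av{\varphi^i}-\phi(x_i)|+|A^i-A(x_i)|<1/j,\\
p(\varphi^i)<\Psi(b_i,\phi(x_i),A(x_i))+1/j.
\end{gather*}
On $Q_i$ we define
$$\psi_n^j=\min\{\varphi^i_n(\cdot/s_n),\zeta_n^{Q_i}\},\qquad
B_n^j=\bC\big(b_i+(\nu*\varphi^i)(\cdot/s_n)\big),$$
and outside the cubes $\psi_n^j=0$ and $B_n^j=\bC(0)$. From
\eqref{eq:single} and \eqref{eq:ramp} we get
$$\limsup_{n\to\infty}w_nP_{\gamma_n}(\psi_n^j)\le F(\phi,A)+2|\Omega|/j.$$
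By (H1) and (H3), $(\psi_n^j,B_n^j)$ converges in $\cX$ as $n\to\infty$
to a piecewise constant pair, equal to $(\av{\varphi^i},A^i)$ on $Q_i$.
As $j\to\infty$, this pair tends to $(\phi,A)$ in $L^1$, hence in
$\cX$.

We have $\psi_n^j-\varphi^i(\cdot/s_n)\to0$ in $L^1(Q_i)$. Under (K2),
we also have
$$k_{r_n}*\big(\varphi^i(\cdot/s_n)\big)=(k_{r_n/s_n}*\varphi^i)(\cdot/s_n),$$
where $r_n/s_n\to0$ in (B) and $r_n/s_n=1$ in (C) and (D). Together
with \eqref{eq:local}, this shows that in every regime
$$\hat A_n(\psi_n^j)-\bC\big(b+(\nu*\varphi^i)(\cdot/s_n)\big)\to0\quad\text{in }L^1(Q_i).$$
Since the piecewise constant functions with values $b_i$ approximate
$b$ in $L^1$, it follows that
$$\lim_{j\to\infty}\limsup_{n\to\infty}\|\hat A_n(\psi_n^j)-B_n^j\|_{L^1(\Omega)}=0.$$
A diagonal argument and Lemma \ref{lem:H}(iii) now provide $\psi_n$
with
$$(\psi_n,\hat A_n(\psi_n))\to(\phi,A)\ \text{in }\cX,\qquad
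\limsup_{n\to\infty}w_nP_{\gamma_n}(\psi_n)\le F(\phi,A).$$

{\it Step 4: the volume constraint.} Let $D_t=\{x_1>t\}$. If
$\int_\Omega\psi_n\dd x\ge v_0$, set
$\phi_n=\min\{\psi_n,\zeta_n^{D_t}\}$, and otherwise set
$\phi_n=\max\{\psi_n,\zeta_n^{D_t}\}$. The integral of $\phi_n$ is
continuous in $t$, and $t$ can be chosen so that $\phi_n\in\Phi$. As
$\phi_n-\psi_n$ has one sign,
$$\|\phi_n-\psi_n\|_{L^1}=\Big|\int_\Omega\psi_n\dd x-v_0\Big|\to0.$$
Hence $(\phi_n,A_n(\phi_n))\to(\phi,A)$ by \eqref{eq:hat} and Lemma
\ref{lem:H}(iii). By \eqref{eq:ramp}, the correction adds only $o(1)$
to the energy.
\end{proof}

We call $(\phi_n,u_n)$ {\it almost minimizers} if
$G_n(\phi_n,u_n)-\inf G_n\to0$. Since $\cX$ is compact,
\eqref{eq:cont} and the fundamental theorem of $\Gamma$-convergence
\cite[Chapter 7]{DalMaso} give the following.

\begin{corollary}[Parameter asymptotics]\label{cor}
Under the assumptions of Theorem \ref{thm:gamma}, $\inf G_n\to\min G$.
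For almost minimizers, a subsequence of $(\phi_n,A_n(\phi_n))$
converges in $\cX$ to a minimizer $(\phi,A)$ of
$C(\phi,S(\phi,A))+F(\phi,A)$. Along it, $u_n\weak S(\phi,A)$, and
$(\phi,S(\phi,A))$ minimizes $G$.
\end{corollary}

By \eqref{eq:cont}, the compliance may be replaced in these statements
by any cost which is sequentially weakly$*$ continuous in $(\phi,u)$.

\section{Robustness}

We next ask when the filter can be detected in the limit. In this
section and the next, we assume (K2) and
$$w=0,\qquad\alpha+\beta=1,\qquad\beta>0,\qquad\int_{\R^d}|z|^2k(z)\dd z<\infty.$$
We indicate the regime by writing $\Psi_{\lambda\mu}(\theta,A)$,
$F_{\lambda\mu}$, $G_{\lambda\mu}$, and
$m_{\lambda\mu}=\min G_{\lambda\mu}$. Note that $G_{\lambda\infty}$ is
the limit of the pure PF method, which corresponds to $r_n=0$. With
$\bar\nu=\alpha\delta_0+\beta k$, we define $\varsigma>0$ by
$$\varsigma^2=\max_{|e|=1}\frac12\iint\big((z-z')\cdot e\big)^2\dd\bar\nu(z)\dd\bar\nu(z').$$
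For radial kernels, $\varsigma^2=(\beta/d)\int|z|^2k\dd z$. For
instance, the planar cone filter $k=(3/\pi)(1-|z|)^+$ has
$\varsigma^2=3\beta/20$.

\begin{theorem}[Robustness]\label{thm:robust}
Let $(\lambda,\mu)\in[0,\infty]^2$.
\begin{itemize}
\item[(i)] If $\mu\ge\varsigma\lambda$, then
$G_{\lambda\mu}=G_{\lambda\infty}$ for every interpolation and all
data.
\item[(ii)] If $\mu<\varsigma\lambda$, then
$m_{\lambda\mu}<m_{\lambda\infty}$ for suitable data.
\item[(iii)] If $(\lambda,\mu)\ne(\infty,\infty)$, then
$m_{\lambda\mu}<m_{\infty\infty}$ for suitable data.
\end{itemize}
In {\rm(ii)} and {\rm(iii)} one can take any $\Omega$ of unit volume,
$v_0=1/2$, $f=0$, and an isotropic interpolation \eqref{eq:simp} with
$q=1$.
\end{theorem}

Thus the classical relaxed problem is the limit for all data precisely
when $w_n\gg\gamma_n+r_n$. The examples in (ii) and (iii) come from the
next lemma, where $I$ is the identity matrix and $\mathbf n$ the outer
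normal. When $f=0$, we denote the compliance by
\begin{equation}\label{eq:J}
J(A)=\max_{v\in U}\Big(2\int_{\Gamma_{\rm N}}g\cdot v\dd\Gamma-\int_\Omega A\epsi(v):\epsi(v)\dd x\Big),
\end{equation}
so that $m_{\lambda\mu}=\min_\cX(J+F_{\lambda\mu})$.

\begin{lemma}[Comparison of minima]\label{lem:ex}
Let $|\Omega|=1$, $v_0=1/2$, $f=0$, and $\lambda'\in(0,\infty]$. Let
$p$ and $\nu$ belong to the regime $(\lambda,\mu)$. Suppose that a
pattern $\varphi$ of mean $1/2$ and a number $t>0$ satisfy
\begin{equation}\label{eq:gap}
p(\varphi)+t\av{(\nu*\varphi-\tfrac12)^2}<\kappa:=
\min_{s\in[0,1]}\big(\lambda'W(s)+t(s-\tfrac12)^2\big).
\end{equation}
Then there are $\delta\in(0,1]$, $\tau>0$, and $\Gamma_{\rm D}$ such
that $m_{\lambda\mu}<m_{\lambda'\infty}$ for $g=\tau\mathbf n$ and
$\bC(s)=\bI+\delta s\,I\otimes I$, $s\in[0,1]$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1]$ such that $t\delta$ is smaller than the gap in
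\eqref{eq:gap}. Set
$$\bH(h)=\bI+(1/h-1)I\otimes I,\qquad h_\delta(s)=1/(1+\delta s),$$
so that $\bC(s)=\bH(h_\delta(s))$. For periodic $h$ with values in
$[1/2,1]$ one has Hill's formula $\bH(h)^\Hom=\bH(\av h)$. Indeed, the
corrector is $\nabla\psi$, where $\psi$ is periodic and
$\Delta\psi=(h/\av h-1)\tr\xi$. The corresponding stress
$\xi+\nabla^2\psi+\av h^{-1}(1-h)(\tr\xi)I$ is divergence free and has
mean $\bH(\av h)\xi$.

{\it The pure traction problem.} For $g=\tau\mathbf n$, the boundary
integral in \eqref{eq:J} equals $\tau\int_\Omega\dive v\dd x$. Let
$J^\circ(A)\ge J(A)$ be the maximum of the resulting expression over
all of $H^1(\Omega;\R^d)$. The function $j(h)=(1/h-1+1/d)^{-1}$ is
convex on $[1/2,1]$, with $j'>0$. For $h:\Omega\to[1/2,1]$ with mean
$\bar h$, we claim that
\begin{equation}\label{eq:Hill}
J^\circ(\bH(h))\ge\tau^2j(\bar h),\quad\text{with equality if $h$ is constant}.
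\end{equation}
For constant $h$, the maximizer is $\tau j(h)x/d$. In general, let
$\psi$ be the Newtonian potential with $\Delta\psi=h/\bar h-1$ in
$\Omega$ and $\Delta\psi=0$ outside, and let $v=x/d+\nabla\psi$. Then
$\dive v=h/\bar h$ in $\Omega$. Since
$\int_\Omega\Delta\psi\dd x=0$ and
$\|\nabla^2\psi\|_{L^2(\R^d)}=\|\Delta\psi\|_{L^2(\Omega)}$,
$$\int_\Omega\bH(h)\epsi(v):\epsi(v)\dd x\le
\frac1d+\int_\Omega\Big(\frac{h^2}{\bar h^2}-1\Big)\dd x
+\int_\Omega\frac{h-h^2}{\bar h^2}\dd x=\frac1{j(\bar h)}.$$
Testing with $\tau j(\bar h)v$ proves \eqref{eq:Hill}.

{\it Upper bound.} Let $h_0=\av{h_\delta(\nu*\varphi)}$, and fix $\tau$
by $\tau^2j'(h_0)\delta^2=t$. The constant pair $(1/2,\bH(h_0))$ shows
that, for every $\Gamma_{\rm D}$,
\begin{equation}\label{eq:up}
m_{\lambda\mu}\le\tau^2j(h_0)+p(\varphi).
\end{equation}

{\it Lower bound.} The affine function
$N(\theta,h)=\delta^{-2}(h-1+\delta\theta)-\theta+1/4$ satisfies
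\begin{equation}\label{eq:N}
(s-\tfrac12)^2-\delta\le N(s,h_\delta(s))=\frac{s^2}{1+\delta s}-s+\frac14\le(s-\tfrac12)^2
\end{equation}
for $s\in[0,1]$. Let $F_{\lambda'\infty}(\phi,A)<\infty$. By Hill's
formula, $A=\bH(h)$ for some $h:\Omega\to[1/2,1]$. Averaging the first
inequality in \eqref{eq:N} over the patterns in \eqref{eq:Psi}, we find
$\Psi_{\lambda'\infty}(\phi,A)+tN(\phi,h)\ge\kappa-t\delta$ a.e. After
integration, this reads
$$F_{\lambda'\infty}(\phi,A)+tN(\tfrac12,\bar h)\ge\kappa-t\delta.$$
On the other hand, \eqref{eq:Hill}, the convexity of $j$, and the
choice of $\tau$ give
$$J^\circ(A)\ge\tau^2j(h_0)+tN(\tfrac12,\bar h)-tN(\tfrac12,h_0),$$
and $N(\tfrac12,h_0)\le\av{(\nu*\varphi-\tfrac12)^2}$ by \eqref{eq:N}.
Adding up, we obtain
\begin{equation}\label{eq:low}
\begin{aligned}
\inf_\cX(J^\circ+F_{\lambda'\infty})
&\ge\tau^2j(h_0)+\kappa-t\delta-t\av{(\nu*\varphi-\tfrac12)^2}\\
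&>\tau^2j(h_0)+p(\varphi).
\end{aligned}
\end{equation}

{\it Choice of $\Gamma_{\rm D}$.} Fix $x_0\in\partial\Omega$, and let
$J_i$ be the compliance for
$\Gamma_{\rm D}=\partial\Omega\cap B_{1/i}(x_0)$. Points have zero
$H^1$-capacity, so the corresponding spaces $U$ increase to a dense
subspace of $H^1$. Hence $J_i\uparrow J^\circ$ pointwise. The
functionals $J_i+F_{\lambda'\infty}$ are lower semicontinuous on the
compact space $\cX$, so their minima increase to the infimum in
\eqref{eq:low}. For large $i$, \eqref{eq:up} and \eqref{eq:low} give
the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
We first observe that, for all $(\lambda,\mu)$,
\begin{equation}\label{eq:mono}
\Psi_{\lambda\mu}\le\Psi_{\lambda\infty}.
\end{equation}
Indeed, let $\varphi$ be regular and $\varphi_R=\varphi(\cdot/R)$. As
$R\to\infty$, we have $p(\varphi_R)\to\lambda\av{W(\varphi)}$ and
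$\av{|\nu*\varphi_R-\varphi_R|}\to0$, so Lemma \ref{lem:H}(i) applies.
Moreover, the Fourier transform $\hat\nu$ of $\bar\nu$ satisfies
\begin{equation}\label{eq:fourier}
1-|\hat\nu(\xi)|^2=\iint\big(1-\cos(\xi\cdot(z-z'))\big)\dd\bar\nu(z)\dd\bar\nu(z')\le\varsigma^2|\xi|^2.
\end{equation}
By dominated convergence, the ratio of the two sides tends to $1$ as
$\xi\to0$ along a direction $e$ realizing $\varsigma$. We shall also
use the identity
\begin{equation}\label{eq:W}
W(s)=\tfrac1{16}-\tfrac12(s-\tfrac12)^2+(s-\tfrac12)^4.
\end{equation}

{\it Proof of} (i). There is nothing to show if $\lambda=0$ or
$\mu=\infty$. We may thus assume $0<\varsigma\lambda\le\mu<\infty$,
which is in regime (D). Let $\varphi$ have finite cost, and set
$\rho=\bar\nu*\varphi$. This is a pattern with the same mean. By
\eqref{eq:W}, the function $W(s)+s^2/2$ is convex. Jensen's inequality,
Parseval's identity, and \eqref{eq:fourier} give
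$$\av{W(\rho)}\le\av{W(\varphi)}+\tfrac12\big(\av{\varphi^2}-\av{\rho^2}\big)
\le\av{W(\varphi)}+\frac{\varsigma^2}2\av{|\nabla\varphi|^2}.$$
Since $\lambda\varsigma^2\le\mu^2/\lambda$, we infer that
$$\lambda\av{W(\rho)}\le\lambda\av{W(\varphi)}+\frac{\mu^2}{2\lambda}\av{|\nabla\varphi|^2}=p(\varphi).$$
The unfiltered pattern $\rho$ produces the same tensor
$\bC(\rho)^\Hom$ as the filtered pattern $\varphi$. Hence
$\Psi_{\lambda\infty}\le\Psi_{\lambda\mu}$, and \eqref{eq:mono} gives
equality.

{\it Proof of} (ii). Now $\lambda>0$ and $\mu<\infty$, so
$\nu=\bar\nu$. We verify \eqref{eq:gap} with $\lambda'=\lambda$.

{\it Case $\lambda<\infty$.} Take $t=\lambda/2$, so that
$\kappa=\lambda/16$ by \eqref{eq:W}. As $\mu/\lambda<\varsigma$, the
open set of those $\xi$ for which
$$\omega:=1-|\hat\nu(\xi)|^2-(\mu/\lambda)^2|\xi|^2>0$$
is nonempty. Pick $\xi\in\mathbb Q^d$ in it, and let
$\varphi(y)=1/2+a\cos(\xi\cdot y)$. The left-hand side of
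\eqref{eq:gap} equals
$$\lambda\Big(\frac1{16}-\frac{\omega a^2}4+\frac{3a^4}8\Big),$$
which is less than $\kappa$ for small $a>0$.

{\it Case $\lambda=\infty$.} Here $\kappa=t/4$. Let $\varphi$ consist
of stripes of equal width with values $0$ and $1$, so that
$p(\varphi)<\infty$. The function $k*\varphi$ is continuous with mean
$1/2$, and therefore lies in $(0,1)$ on a nonempty open set. As
$\beta>0$, so does $\nu*\varphi$. Hence
$\av{(\nu*\varphi-1/2)^2}<1/4$, and \eqref{eq:gap} holds for large $t$.

{\it Proof of} (iii). If $\lambda=\infty$, this is (ii). If
$\lambda<\infty$, then \eqref{eq:gap} holds with $\lambda'=\infty$,
$\varphi\equiv1/2$, and $t>\lambda/4$.
\end{proof}

\section{Grey regions}\label{sec:grey}

The data in Theorem \ref{thm:robust}(iii) depend on $(\lambda,\mu)$. We
finally show that for {\it fixed} data and $\lambda=\infty$, a finite
value of $\mu$ already leads to the classical relaxed problem. Assume
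that $f=0$ and $g\ne0$, and that $\bC_0=\bC(0)$ and $\bC_1=\bC(1)$
satisfy
\begin{equation}\label{eq:sub}
\bC_0\le\bC_1,\qquad\bC(s)\le\bC_0+s(\bC_1-\bC_0)\quad\text{for }s\in[0,1].
\end{equation}
This covers \eqref{eq:simp} for all $q\ge1$. We write
$m_\Hom=m_{\infty\infty}$ and
$$\Lambda=\frac{m_\Hom}{c_0^4v_0},\qquad
\sigma=\frac\beta{c_W}\int_{\R^d}|z|k(z)\dd z.$$
The amount of grey material in a design $\phi_n$ is measured by
$$I_n=\int_\Omega\rho_n(1-\rho_n)\dd x,\qquad
\rho_n=\alpha\phi_n+\beta k_{r_n}*\phi_n.$$

\begin{theorem}[Grey regions]\label{thm:grey}
Let $\lambda=\infty$. There is $\mu_{\rm c}\in[0,\Lambda\sigma]$ such
that $m_{\infty\mu}=m_\Hom$ if and only if $\mu\ge\mu_{\rm c}$.
Moreover, the following hold for almost minimizers of $G_n$.
\begin{itemize}
\item[(i)] If $\mu>\mu_{\rm c}$, then $I_n\to0$, and every limit point
of $(\phi_n,A_n(\phi_n))$ is an optimal two-phase composite, that is, a
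minimizer of $J+F_{\infty\infty}$.
\item[(ii)] If $\mu<\mu_{\rm c}$, then
$\liminf_nI_n\ge(m_\Hom-m_{\infty\mu})/\Lambda>0$.
\end{itemize}
\end{theorem}

By Theorem \ref{thm:robust}(ii), the threshold $\mu_{\rm c}$ is
positive for suitable data. We do not compute its exact value.

\begin{proof}
{\it Step 1: grey material against composites.} Let $L=c_0^{-2}$ and
$$R(\theta)=\big((1-\theta)\bC_0^{-1}+\theta\bC_1^{-1}\big)^{-1}.$$
Diagonalizing $\bC_0^{-1/2}\bC_1\bC_0^{-1/2}$, whose eigenvalues lie in
$[1,L]$, one finds $R(\theta)\ge\bC_0+(\theta/L)(\bC_1-\bC_0)$. Given
$\rho:\Omega\to[0,1]$, set $\tilde\rho=\min\{1,L\rho\}$. As
$R(1)=\bC_1$, assumption \eqref{eq:sub} implies
$$\bC(\rho)\le R(\tilde\rho),\qquad\tilde\rho\le\rho+L\rho(1-\rho).$$
Thus $V:=\int_\Omega\tilde\rho\dd x\le v_0+E$, where
$$E=L\int_\Omega\rho(1-\rho)\dd x+\Big|\int_\Omega\rho\dd x-v_0\Big|.$$
Let $\theta=v_0\tilde\rho/V$ if $V\ge v_0$, and let $\theta\in\Phi$ be
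any function with $\theta\ge\tilde\rho$ otherwise. In both cases
$\theta\in\Phi$ and $\tilde\rho-\theta\le E/v_0$.

Let $A(x)$ be the homogenized tensor of the laminate of $\bC_0$ and
$\bC_1$ with normal $e_1$ and volume fraction $\theta(x)$. Then
$F_{\infty\infty}(\theta,A)=0$, and by (H3)
$$A^{-1}\le R(\theta)^{-1}=R(\tilde\rho)^{-1}+(\tilde\rho-\theta)(\bC_0^{-1}-\bC_1^{-1})
\le(1+LE/v_0)\,\bC(\rho)^{-1}.$$
By \eqref{eq:J}, $m_\Hom\le J(A)\le(1+LE/v_0)J(\bC(\rho))$, and so
$J(\bC(\rho))\ge m_\Hom(1-LE/v_0)$.

We apply this to $\rho_n$, where $\phi_n\in\Phi$, noting that
$\int_\Omega\rho_n\dd x\to v_0$. We also have
$A_n(\phi_n)-\bC(\rho_n)\to0$ in $L^1$, so the two compliances differ
by $o(1)$, by Lemma \ref{lem:H}(iii) and \eqref{eq:cont}. Therefore
\begin{equation}\label{eq:grey1}
J(A_n(\phi_n))\ge m_\Hom-\Lambda I_n-o(1).
\end{equation}

{\it Step 2: grey material against perimeter.} Let $\mu>0$, let
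$w_nP_{\gamma_n}(\phi_n)$ be bounded, and let $\psi_n$ be the
characteristic functions from \eqref{eq:thresh}. Since
$\rho_n(1-\rho_n)\le|\rho_n-\psi_n|$, estimates \eqref{eq:BV} and
\eqref{eq:thresh} give
\begin{equation}\label{eq:grey2}
I_n\le\|\rho_n-\psi_n\|_{L^1}\le\frac\sigma\mu\,w_nP_{\gamma_n}(\phi_n)+o(1).
\end{equation}
Using \eqref{eq:grey1} and \eqref{eq:grey2} for almost minimizers, we
get $m_{\infty\mu}\ge m_\Hom$ whenever $\mu\ge\Lambda\sigma$.

{\it Step 3: the threshold.} By the definition of $p$ and by
\eqref{eq:mono}, the function $\mu\mapsto m_{\infty\mu}$ is
nondecreasing on $[0,\infty]$. It is also continuous. To see this, let
$\mu^j\to\mu$. By Corollary \ref{cor}, for each $j$ we can choose
$w_j,r_j\in(0,1/j)$ such that the infimum in \eqref{eq:0}, for
$\gamma=0$ and $K=k_{r_j}*$, is within $1/j$ of $m_{\infty\mu^j}$. We
can do so in such a way that $w_j/r_j\to\mu$. Corollary \ref{cor},
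applied to this new sequence, gives $m_{\infty\mu^j}\to m_{\infty\mu}$.
Hence the set where $m_{\infty\mu}=m_\Hom$ is an interval
$[\mu_{\rm c},\infty]$, and $\mu_{\rm c}\le\Lambda\sigma$ by Step 2.

{\it Step 4: almost minimizers.} Since
$\limsup_nJ(A_n(\phi_n))\le m_{\infty\mu}$, assertion (ii) follows from
\eqref{eq:grey1}.

Let $\mu_{\rm c}<\mu<\infty$, and let $M$ be a limit point of
$w_nP_{\gamma_n}(\phi_n)$. Choose $\mu'\in(\mu_{\rm c},\mu)$ and use
$\phi_n$ as a competitor for the problem with weight $w_n\mu'/\mu$.
This gives
$$m_\Hom=m_{\infty\mu'}\le m_{\infty\mu}-(1-\mu'/\mu)M=m_\Hom-(1-\mu'/\mu)M,$$
so $M=0$. By \eqref{eq:grey2}, $\rho_n-\psi_n\to0$ in $L^1$ and
$I_n\to0$. For $\mu=\infty$, \eqref{eq:grey2} gives the same conclusion
directly.

Any limit point $(\phi,A)$ of $(\phi_n,A_n(\phi_n))$ is therefore a
limit point of $(\psi_n,\bC(\psi_n))$, by Lemma \ref{lem:H}(iii). In
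other words, \eqref{eq:model} holds along a subsequence in the regime
$(\infty,\infty)$, with $M=0$. Step 2 of the proof of the liminf
inequality yields $F_{\infty\infty}(\phi,A)=0$. As
$J(A)\le m_{\infty\mu}=m_\Hom$, assertion (i) follows.
\end{proof}

\end{document}
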